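# Finding a Root for the Price of One Evaluation: Retrospective Approximation for Monotone Problems Under General Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic root finding, with or without active constraints, for a continuous monotone function on a convex body in fixed dimension. The simulation may use any sampling scheme whose error at sample size $m$ is of order $m^{-\gamma}$, up to logarithms. Common random numbers must shrink the difference between the errors at points a distance $s$ apart by a factor $\log^{-\beta}(1/s)$, for some $\beta>\gamma$. We construct a variant of retrospective approximation whose only inputs are the feasible set and the simulation budget. When the solution is unique, its backward error equals, to first order, the error of one evaluation made at the true solution with almost the whole budget. No Jacobian or growth condition is needed. For independent sampling of monotone sample paths with an interior root, and under mild regularity conditions, the resulting constant is locally minimax. The condition $\beta>\gamma$ is sharp: when $\beta=\gamma$, there are scalar problems on which no algorithm attains even the rate of a single evaluation. Work is measured in simulation calls only.

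*Subject classifications:* simulation: efficiency; programming: stochastic.

## 1. Introduction and Motivation

A stochastic root-finding problem (SRFP) asks for a zero $x^*$ of a function $g$ that can only be estimated by simulation. Convex simulation optimization with gradient estimates is the special case in which $g$ is a gradient. Retrospective approximation (RA) attacks such problems through a sequence of warm-started approximate problems, each with its own sample size and error tolerance.

Pasupathy (2010) identified sequences for which the product of work and squared error stays bounded in probability. That analysis assumes independent and identically distributed (i.i.d.) sampling, a nonsingular Jacobian, and a solver that converges at least linearly. It leaves two matters open: the constants in the sequences, which appear to depend on the problem, and a theory for non-i.i.d. sampling.

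Both belong to a more basic question: how much does the search itself cost? Suppose that someone is told $x^*$ and spends a budget of $W$ simulation calls checking that $g(x^*)=0$. This person observes a sampling error $\bar Y_W(x^*)$. An algorithm that is not told $x^*$ must spread the same budget over many points, and one expects it to do worse. We ask two questions.

—Can an algorithm make its residual $g(\hat X_W)$ as small as this checking error, constant included? Can it do so without a Jacobian, without tuning, and without knowing the sampling scheme?

—How effective must common random numbers (CRN) be for this to be possible?

For monotone $g$, the first answer is yes, and the second is a sharp logarithmic threshold.

### 1.1. Contributions

The positive results assume that $g$ is continuous and monotone. They also assume that the sampling error has a rate $r(m)$, such as $m^{-\gamma}$, and a CRN exponent $\beta>\gamma$ (Assumption 2). Hölder continuity of the scaled errors in mean is more than enough.

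1. **The rate of one evaluation.** Up to a superpolynomially small displacement, our algorithm solves exactly a problem in which $g$ is shifted by a constant vector of expected size $O(r(W))$. The bound is uniform over monotone functions with a given sup-norm bound, and it loses no logarithm (Theorem 1).
2. **The error of one evaluation.** If the solution is unique and a pilot run is added, the shift equals the error of a single evaluation at $x^*$ with $(1-o_p(1))W$ calls, plus $o_p(r(W))$ (Theorem 2). The same algorithm serves for Monte Carlo, quasi-Monte Carlo, stratified, and infinite-variance simulations that satisfy Assumption 2.
3. **Optimality of the constant.** Consider i.i.d. monotone sample paths with more than two moments, a Hölder continuous mean, a unique interior root, and nonsingular covariance $\Sigma$ there. Then $\sqrt W g(\hat X_W)\xrightarrow{d}N(0,\Sigma)$, even if the paths are discontinuous and the root is degenerate. This limit is locally minimax (Theorem 3).
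4. **Sharpness of the CRN condition.** For every $\gamma>0$, the rate $W^{-\gamma}$ is unattainable in general when $\beta=\gamma$. For $\gamma=1/2$, this holds even with unbiased i.i.d. Gaussian sampling (Theorem 4).

These results concern the number of simulation calls. The algorithm's arithmetic is expensive, and we make no claim about its practical performance.

### 1.2. Organization

Section 2 states the problem, and §3 reviews earlier work. Section 4 gives two deterministic lemmas, on which the algorithm and main theorems of §5 rest. The lower bounds are in §6, an example is in §7, and §8 concludes. The longer proofs are in the appendix.

## 2. Problem Statement and Notation

We use the following notation.

(i) $\log$ has base two, and $B(x,\epsilon)$ is a closed Euclidean ball.

(ii) A *body* is a compact convex subset of $\mathbb R^q$ with nonempty interior, and $\mathcal N_K(x)$ is the normal cone of the body $K$ at $x$.

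(iii) A point $x\in K$ *solves* $\mathrm{VI}(f,K)$ if $0\in f(x)+\mathcal N_K(x)$. For interior $x$, this means $f(x)=0$.

(iv) $\mathrm{gap}(x;f,K)=\max_{y\in K}\langle f(y),x-y\rangle$.

The problem is as follows.

**Given:** A body $D$, scaled to have diameter less than one, a budget of $W$ calls, and a simulation. A *run* of size $m$ is a random function $\bar Y_m:D\to\mathbb R^q$ that estimates $g$. Each evaluation of this function costs $m$ calls. Different runs are independent, and runs of equal size have the same law.

**Find:** A solution $x^*$ of $\mathrm{VI}(g,D)$.

By CRN we mean evaluating one run at several points. A run need not be an average, and it may be biased or deterministic. We write $e_m=\bar Y_m-g$ for its error. Runs are jointly measurable, and ties are broken measurably.

**Assumption 1.** *The function $g$ is continuous on $D$, and $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y\in D$.*

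**Assumption 2.** *There are constants $\beta>\gamma>0$ and a positive nonincreasing function $r$, with $m^\gamma r(m)$ nondecreasing and $r(m)\log m\to0$, such that for all $m$ and all $x\ne y$ in $D$,*

$$
E\|e_m(x)\|\le r(m),\qquad
E\|e_m(x)-e_m(y)\|\le r(m)\Big(\log\frac4{\|x-y\|}\Big)^{-\beta}. \tag{1}
$$

The algorithm knows none of $r$, $\beta$, and $\gamma$.

We use three standard facts. If $f$ is continuous on a body $K$, then $\mathrm{VI}(f,K)$ has a solution. If $f$ is also monotone, Minty's lemma says that $x\in K$ is a solution if and only if $\mathrm{gap}(x;f,K)\le0$ (for both, see Kinderlehrer and Stampacchia 1980). Finally, the normal cone of a finite intersection of bodies with a common interior point is the sum of their normal cones (Rockafellar 1970, Corollary 23.8.1).

## 3. Abbreviated Literature Review

The trade-off between sampling and solving is studied by Pasupathy (2010), Royset and Szechtman (2013), and Newton et al. (2021). Pasupathy et al. (2018) allow estimators with general error rates and identify rate-optimal sample sizes, given the convergence rate of the underlying recursion. Paing and Jacot (2026) obtain order-optimal costs for convex minimization when the price of an evaluation is a power of its accuracy. Homem-de-Mello (2008) studies exactly solved sample-path problems under non-i.i.d. sampling.

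Optimal constants are known under nondegeneracy. Polyak and Juditsky (1992) need a stable Jacobian, and Frostig et al. (2015) need strong convexity. Duchi and Ruan (2021) and Davis et al. (2024) treat constraints under strict complementarity and second-order conditions. Zhu et al. (2016) and Yu et al. (2025) give procedures for degenerate roots in one dimension.

Without nondegeneracy, the usual criterion in several dimensions is the residual. Under i.i.d. sampling, recursive regularization attains the rate $W^{-1/2}$ up to logarithms (Allen-Zhu 2018, Foster et al. 2019, Chen and Luo 2024). Foster et al. show that a logarithm is necessary without CRN.

The result closest to Theorem 1 is that of Lee and Kim (2026). They remove the logarithms for Lipschitz monotone inclusions, under i.i.d. sampling with CRN and Lipschitz noise. Their method has cheap iterations and needs no preset budget. Ours lacks these advantages, and its constants depend on the dimension. To our knowledge, however, no earlier result gives the optimal constant for general monotone problems, extends the logarithm-free residual rate to general sampling, or locates the threshold on CRN.

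Several of our tools are borrowed. Correcting one accurate evaluation by cheap CRN differences is the idea behind variance-reduced gradient methods (Johnson and Zhang 2013, Frostig et al. 2015). Centroid cuts and the multivariate median device are classical (see Nemirovski and Yudin 1983). Accuracy certificates come from Nemirovski et al. (2010). Lemma 1 is a constrained counterpart of recursive regularization, and Theorem 4 builds on the binary-search idea of Foster et al.

## 4. Two Deterministic Results

A search for a degenerate root threatens to lose two logarithms. It passes through many spatial scales, whose errors could accumulate. At each scale it needs many evaluations, all of which could have to be accurate. This section removes both losses.

### 4.1. Errors Do Not Accumulate Across Scales

**Lemma 1.** *Let $f$ be continuous on a body $K_0$. For $k=1,\dots,n$, let $x_k\in K_{k-1}$, $\epsilon_k>0$, and $K_k=K_{k-1}\cap B(x_k,\epsilon_k)$. Suppose that $\mathrm{gap}(x_k;f,K_{k-1})\le\lambda\epsilon_k$ for every $k$. Then each solution of $\mathrm{VI}(f,K_n)$ solves $\mathrm{VI}(f+u,K_0)$ for some vector $u$ with $\|u\|\le\sqrt q\,\lambda$.*

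**Proof.** Each $K_k$ is a body. Let $y$ solve $\mathrm{VI}(f,K_n)$. By the sum rule,

$$
-f(y)=\nu+u,\qquad \nu\in\mathcal N_{K_0}(y),\qquad u=\sum_k\mu_kv_k .
$$

The sum runs over the balls that have $y$ on their boundary, $\mu_k\ge0$, and $v_k=(y-x_k)/\epsilon_k$ is a unit vector. Thus $y$ solves $\mathrm{VI}(f+u,K_0)$.

The point $x_k$ belongs to $K_0$ and to every earlier ball. Hence $\langle\nu,v_k\rangle\ge0$ and $0\le\langle v_j,v_k\rangle\le1$ for all indices in the sum. The first inequality gives

$$
\langle u,v_k\rangle\le\langle f(y),x_k-y\rangle/\epsilon_k\le\lambda,
$$

so $\|u\|^2\le\lambda\sum_k\mu_k$. The second gives

$$
\|u\|^2\ge\sum_{j,k}\mu_j\mu_k\langle v_j,v_k\rangle^2
=\Big\|\sum_k\mu_kv_kv_k^T\Big\|_F^2\ge\frac1q\Big(\sum_k\mu_k\Big)^2,
$$

because the matrix has trace $\sum_k\mu_k$. Therefore $\|u\|^2\le\lambda\sqrt q\,\|u\|$. □

The bound does not depend on the number of scales.

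### 4.2. Few Evaluations Need to Be Accurate

**Lemma 2.** *For all $q,N\ge1$, there is a deterministic procedure* SOLVE *with the following properties.*

(i) *Given a body $K$ of diameter $d$, it requests approximate values of a function $f$ at points of $K$ and returns a point $x\in K$. Each request is labeled with a class $i\in\{1,\dots,2N\}$. Whatever the answers, at most $c_qi$ requests have class $i$, where $c_q=O(q^2\log 2q)$.*

(ii) *Suppose that $f$ is continuous and monotone, that $\|f\|\le M$ on $K$, and that every answer of class $i$ has error at most $2^i\delta$. Then*

$$
\mathrm{gap}(x;f,K)\le186\,q^2d\,(\delta+2^{-N}M).
$$

*The procedure uses neither $\delta$ nor $M$.*

**Proof.** See the appendix. □

The number of requests grows linearly with the class, while the permitted error grows exponentially. One allocation of the budget therefore suits every polynomial error rate.

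## 5. Choosing Sample Sizes and Error Tolerances

### 5.1. The Algorithm

A *difference estimate* of $g(x)-g(a)$, with budget $w$ and order $s$, is formed as follows. Take $2s$ new runs of size $m'=\lfloor w/(4s)\rfloor$, and compute $\bar Y_{m'}(x)-\bar Y_{m'}(a)$ for each. Among these $2s$ vectors, return the one that is the center of the smallest ball containing more than $s$ of them.

Set

$$
N=\lceil\log^2W\rceil,\qquad \epsilon_k=2^{2-k},\qquad w_k=\frac{W}{8k\log^2k}.
$$

The final tolerance $\epsilon_N$ tends to zero faster than every power of $1/W$.

**Anchored RA.** The algorithm starts from an index $k_0\in\{2,\dots,N\}$ and a point $X_{k_0}\in D$.

1. Set $D_{k_0}=D\cap B(X_{k_0},\epsilon_{k_0})$. Take the *main run*, of size $m=\lfloor W(1-1/(2\log k_0))\rfloor$. Set the anchor $A=X_{k_0}$ and its value $V=\bar Y_m(A)$.
2. For $k=k_0+1,\dots,N$:
   - (a) Apply SOLVE to $D_{k-1}$ to obtain $X_k$. Answer a class-$i$ request at $x$ by $V$ plus a difference estimate of $g(x)-g(A)$, with budget $w_k/(2c_qi^3)$ and order $i+\lceil\log k\rceil$.
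   - (b) Set $D_k=D_{k-1}\cap B(X_k,\epsilon_k)$.
   - (c) If $k$ is a power of two, add to $V$ a difference estimate of $g(X_k)-g(A)$, with budget $kw_k$ and order $\log k$. Then set $A=X_k$.
3. Return $\hat X_W=X_N$.

The algorithm keeps RA's warm starts, decreasing tolerances, and use of CRN. It departs from RA in its sample sizes, which decrease after one large evaluation.

Step 2 uses at most

$$
\sum_{k>k_0}w_k+\sum_{l>\log k_0}\frac W{8l^2}\le\frac{3W}{8\log k_0}
$$

calls. At least $W/(8\log N)$ calls therefore remain for a pilot. We assume throughout that $W\ge W_0(q)$, so that all sample sizes are positive and the pilot of §5.3 fits in this remainder.

### 5.2. The Rate of One Evaluation

Let $\kappa=(\beta-\gamma)/2$ and $M=\max_D\|g\|$. In §§5.2 and 5.3, $C$ denotes constants that depend only on $q$, $\beta$, and $\gamma$, and are polynomial in $q$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. From any start, anchored RA returns a point within $\epsilon_N$ of a solution of $\mathrm{VI}(g+b,D_{k_0})$, where*

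$$
b=e_m(X_{k_0})+u,\qquad E\|u\|\le C\big(k_0^{-\kappa}r(W)+2^{-N}M\big), \tag{2}
$$

*and $e_m$ is the error of the main run. In particular, for $k_0=2$ we have $D_{k_0}=D$ and*

$$
E\|b\|\le C\big(r(W)+2^{-N}M\big).
$$

**Proof.** Put $f=g+e_m(X_{k_0})$. This function is continuous and monotone, and initially $V=f(A)$ exactly. We regard all answers given to SOLVE as approximations of $f$.

*Errors of the difference estimates.* During iteration $k$, the anchor is $X_{k'}$ for some $k'$ with $k/2\le k'<k$, and all points used lie in $B(X_{k'},\epsilon_{k'})$. By (1), given the past, each of the $2s$ vectors in a difference estimate has expected error at most

$$
\rho=r(m')(k/2)^{-\beta}.
$$

Suppose that more than $s$ of them have error at most $t\rho$. Then the selected ball has radius at most $2t\rho$ and contains one of these vectors, so the estimate has error at most $3t\rho$. By Markov's inequality and independence, the supposition fails with probability at most $\binom{2s}{s}t^{-s}\le(4/t)^s$.

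Let $\Lambda$ be the largest ratio of error to $3\rho$ over all difference estimates. Every order is at least two, so $(4/t)^s\le4^{-s}(16/t)^2$ for $t\ge16$. A union bound gives

$$
P(\Lambda>t)\le\Big(\frac{16}t\Big)^2\sum_{k\ge3}k^{-2}\Big(1+c_q\sum_{i\ge1}i4^{-i}\Big)\le c_q\Big(\frac{16}t\Big)^2 .
$$

Hence $E\Lambda\le32\sqrt{c_q}$.

*Errors of the answers.* Assumption 2 gives $r(m')\le(W/m')^\gamma r(W)$. In Step 2(c), $W/m'\le64\log^3k$. Therefore, at all times,

$$
\|V-f(A)\|\le C\Lambda r(W)\sum_{k=2^l>k_0}k^{-\beta}\log^{3\gamma}k\le C\Lambda k_0^{-\kappa}r(W).
$$

In Step 2(a), $W/m'\le384\,c_qi^4k\log^3k$. The difference estimate for a class-$i$ request therefore has error at most

$$
C\Lambda r(W)\,i^{4\gamma}k^{\gamma-\beta}\log^{3\gamma}k\le C\Lambda2^ik_0^{-\kappa}r(W).
$$

This step uses $\beta>\gamma$. Thus, in every iteration, each class-$i$ answer has error at most $2^i\delta$, where $\delta=C\Lambda k_0^{-\kappa}r(W)$.

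*Conclusion.* SOLVE does not use $\delta$, so Lemma 2 applies pathwise with this random value. Since $D_{k-1}$ has diameter at most $4\epsilon_k$,

$$
\mathrm{gap}(X_k;f,D_{k-1})\le\lambda\epsilon_k,\qquad
\lambda=744q^2\big(\delta+2^{-N}(M+\|e_m(X_{k_0})\|)\big).
$$

Let $y$ solve $\mathrm{VI}(f,D_N)$. Then $\|y-X_N\|\le\epsilon_N$. By Lemma 1, $y$ solves $\mathrm{VI}(f+u,D_{k_0})$ with $\|u\|\le\sqrt q\,\lambda$. Taking expectations proves (2), because $E\|e_m(X_{k_0})\|\le3^\gamma r(W)$ and $2^{-N}\le Ck_0^{-\kappa}$. □

Theorem 1 also bounds the ordinary residual. Let $k_0=2$, and suppose that $g$ is $L$-Lipschitz, $g(x^*)=0$, and $B(x^*,\rho_0)\subset D$. Write $-g(y)=b+\nu$ with $\nu\in\mathcal N_D(y)$. Monotonicity gives $\rho_0\|\nu\|\le\langle\nu,y-x^*\rangle\le\|b\|$. Hence

$$
\|g(\hat X_W)\|\le(1+1/\rho_0)\|b\|+L\epsilon_N .
$$

### 5.3. The Error of One Evaluation

As $k_0$ grows, Step 2 uses a vanishing share of the budget and, by (2), contributes a vanishing share of the error. It therefore suffices to start in a ball that shrinks to $x^*$, however slowly.

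**Pilot.** Fix a dense sequence $z_1,z_2,\dots$ in $D$, and let $n=\lceil\sqrt{\log W}\rceil$. Evaluate one run $\bar Y$ of size $\lceil\sqrt W\rceil$ at $z_1,\dots,z_n$. Put

$$
R=\{x\in D:\langle\bar Y(z_j),x-z_j\rangle\le1/n\text{ for all }j\le n\},
$$

or $R=D$ if this set is empty. Let $k_0$ be the largest $k\in\{2,\dots,N\}$ with $\epsilon_k>\mathrm{diam}\,R$, and choose $X_{k_0}\in R$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathrm{VI}(g,D)$ have a unique solution $x^*$. Anchored RA with the pilot uses at most $W$ calls, and $m/W\xrightarrow{p}1$ as $W\to\infty$. With probability tending to one, $\hat X_W$ lies within $\epsilon_N$ of a solution of $\mathrm{VI}(g+b,D)$, where*

$$
b=e_m(x^*)+o_p(r(W)). \tag{3}
$$

**Proof.** Let $\mathcal E$ be the event that all $n$ pilot errors have norm at most $1/(2n)$. Then

$$
P(\mathcal E^c)\le2n^2r(\lceil\sqrt W\rceil)\to0 .
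$$

On $\mathcal E$, the region $R$ has two properties.

First, $R$ contains every solution $y'$ of $\mathrm{VI}(g+b',D)$ with $\|b'\|\le1/(2n)$. Indeed, Minty's lemma gives $\langle g(z_j)+b',y'-z_j\rangle\le0$, and $\|y'-z_j\|<1$. In particular, $x^*\in R$.

Second, $R$ lies in the deterministic set

$$
R_n=\{x\in D:\langle g(z_j),x-z_j\rangle\le2/n\text{ for all }j\le n\}.
$$

These compact sets decrease. By continuity and Minty's lemma, their intersection is $\{x^*\}$, so their diameters tend to zero.

It follows that $k_0\xrightarrow{p}\infty$ and $m/W\xrightarrow{p}1$. Now condition on the pilot. On $\mathcal E$, we have $\|X_{k_0}-x^*\|<\epsilon_{k_0}$, so (1) gives

$$
E\big[\|e_m(X_{k_0})-e_m(x^*)\|\,\big|\,\text{pilot}\big]\le3^\gamma k_0^{-\beta}r(W).
$$

Also, $2^{-N}=o(r(W))$, because $r(W)\ge r(1)W^{-\gamma}$. Theorem 1 therefore provides a vector $b$ satisfying (3) and a solution $y$ of $\mathrm{VI}(g+b,D_{k_0})$ within $\epsilon_N$ of $\hat X_W$.

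It remains to remove the initial ball. With probability tending to one, $\mathcal E$ holds and $\|b\|\le1/(2n)$. Let $y'$ solve $\mathrm{VI}(g+b,D)$. Then $y'\in R$, so $y'$ is interior to $B(X_{k_0},\epsilon_{k_0})$. Write

$$
-g(y)-b=\nu+\nu',
$$

where $\nu\in\mathcal N_D(y)$ and $\nu'$ is normal to that ball at $y$. If $\nu'\ne0$, then

$$
\langle g(y)+b,y'-y\rangle=\langle\nu+\nu',y-y'\rangle>0,
$$

which contradicts Minty's lemma for $y'$. Hence $\nu'=0$, and $y$ solves $\mathrm{VI}(g+b,D)$. □

Theorem 2 allows $x^*$ to lie on the boundary and needs no strict complementarity. For interior roots it takes a familiar form.

**Corollary 1.** *In Theorem 2, let $x^*$ be interior to $D$, and let $g$ be Hölder continuous with some exponent. Then*

$$
g(\hat X_W)=-\bar Y_m(x^*)+o_p(r(W)). \tag{4}
$$

*If $\bar Y_n(x^*)/r(n)\xrightarrow{d}Z$ as $n\to\infty$, then $g(\hat X_W)/r(W)\xrightarrow{d}-Z$. If, in addition, $g$ has a nonsingular derivative $H$ at $x^*$, then $(\hat X_W-x^*)/r(W)\xrightarrow{d}-H^{-1}Z$.*

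**Proof.** The point $y\in D_{k_0}$ tends to $x^*$ in probability, so $g(y)=-b$ with probability tending to one. Hölder continuity gives $g(\hat X_W)-g(y)=o(r(W))$, which proves (4). The size $m\ge W/3$ depends only on the pilot, the main run is new, and $r(m)/r(W)\xrightarrow{p}1$. This gives the first limit. Linearizing $g$ at $x^*$ gives the second. □

Under i.i.d. sampling, the last limit is the one that Pasupathy (2010, Theorem 4) derives for an exactly solved sample-path problem. Here it holds with total work in place of sample size.

### 5.4. Sampling Schemes That Are Covered

A bound $O(r(m)\|x-y\|^a)$ on the increments, with any $a>0$, implies the second part of (1) for every $\beta$, after $r$ is multiplied by a constant. Assumption 2 thus holds in the following cases, where $Y(x,\omega)$ denotes one replication.

(i) *Monte Carlo.* If $x\mapsto Y(x,\cdot)$ is Hölder continuous into $L^2$, then $r(m)$ is a multiple of $m^{-1/2}$.

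(ii) *Infinite variance.* Let $1<p<2$, and suppose that $\|Y(x)\|$ and $\|Y(x)-Y(y)\|/\|x-y\|^a$ have tails that are uniformly $O(t^{-p})$. Truncation at $m^{1/p}$ gives $r(m)$ of order $m^{1/p-1}$ for i.i.d. averages.

(iii) *Quadrature.* Suppose that a linear rule has expected error at most $r(m)\|h\|_{\mathcal H}$ for integrands $h$ in a normed space $\mathcal H$, with $r$ as in Assumption 2. If $x\mapsto Y(x,\cdot)$ is Hölder continuous into $\mathcal H$, apply this bound to differences. This covers quasi-Monte Carlo for integrands of bounded variation, with $\gamma=1$ (Niederreiter 1992). It also covers scrambled nets for smooth integrands, with $\gamma=3/2$ (Owen 1997). If a rule exists only for certain sizes, a run of size $m$ uses the largest one not exceeding $m$.

For monotone sample paths, such as empirical distribution functions and subgradients of convex costs, the CRN condition needs no separate verification.

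**Proposition 1.** *On a neighborhood of $D$, let each $Y(\cdot,\omega)$ be monotone, let $\sup_xE\|Y(x,\omega)\|^p<\infty$ for some $p>2$, and let $g=EY$ be Hölder continuous. Then $x\mapsto Y(x,\cdot)$ is Hölder continuous from $D$ into $L^2$. Consequently, i.i.d. averages satisfy Assumption 2.*

**Proof.** Let $g$ have exponent $a\le1$, let $h=\|x-y\|$ be small, and let $v$ be a unit vector. Put $z=x+\sqrt h\,v$ and $v'=(z-y)/\|z-y\|$, so that $\|v-v'\|\le2\sqrt h$. Then

$$
\langle Y(y)-Y(x),v\rangle=\langle Y(z)-Y(x),v\rangle-\langle Y(z)-Y(y),v'\rangle-\langle Y(z)-Y(y),v-v'\rangle .
$$

The first two inner products on the right are nonnegative and have means $O(h^{a/2})$. The third is $O(\sqrt h)$ in $L^1$. Letting $v$ range over a basis gives $E\|Y(x)-Y(y)\|=O(h^{a/2})$. Interpolation between $L^1$ and $L^p$ completes the proof. □

## 6. Postscript

We now show that neither the i.i.d. constant nor the exponent condition in Assumption 2 can be improved.

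### 6.1. The Constant

Take the setting of Proposition 1, with a unique solution $x^*$ that is interior to $D$. Let $\Sigma=\mathrm{Cov}\,Y(x^*,\omega)$ be nonsingular, and put $\psi=\Sigma^{-1}Y(x^*,\cdot)$. Let $P_\theta$ have density proportional to $1+\tanh(\theta^T\psi)$ with respect to the original law. The functions $g_\theta=E_\theta Y$ are again monotone.

**Theorem 3.** *In this setting, let $\ell(z)=\min(\|z\|^2,c)$ for any $c>0$, and let $Z\sim N(0,\Sigma)$. Any estimators $X_W\in D$ based on $W$ i.i.d. sample paths, even fully observed ones, satisfy*

$$
\sup_I\liminf_{W\to\infty}\max_{h\in I}E_{h/\sqrt W}\,\ell\big(\sqrt W\,g_{h/\sqrt W}(X_W)\big)\ge E\ell(Z),
$$

*where $I$ ranges over finite subsets of $\mathbb R^q$. For anchored RA with the pilot, the expectation on the left converges to $E\ell(Z)$ for every $h$.*

**Proof.** The family $P_\theta$ is differentiable in quadratic mean at zero, with score $\psi$ and information $\Sigma^{-1}$. Its density is $1+\theta^T\psi+o(\|\theta\|)$ in $L^2$. Therefore, uniformly in $x$,

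$$
g_\theta(x)=g(x)+E[Y(x)\psi^T]\theta+o(\|\theta\|).
$$

The matrix $E[Y(x)\psi^T]$ is continuous in $x$ and equals the identity at $x^*$. For fixed $h$, it follows that

$$
\sup_{x\in D}\big|\ell(\sqrt W g_{h/\sqrt W}(x))-\ell(\sqrt W g(x)+h)\big|\to0. \tag{5}
$$

Indeed, both terms equal $c$ unless $g(x)=O(W^{-1/2})$, and that forces $x\to x^*$.

By (5), the risk is asymptotically that of $-g(X_W)$ as an estimator of $\theta$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) bounds this risk below, in the stated form, by the expected loss of a centered normal vector whose covariance is the inverse information. This proves the inequality.

Anchored RA uses at most $W$ paths. By contiguity, (4) and $m/W\xrightarrow{p}1$ persist under $P_{h/\sqrt W}$. Under that law, Lindeberg's theorem gives $\sqrt W\,\bar Y_m(x^*)\xrightarrow{d}N(h,\Sigma)$. Now apply (5). □

### 6.2. The Condition on Common Random Numbers

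**Theorem 4.** *For every $\gamma>0$, there are budgets $W_i\to\infty$ and a probability distribution over scalar problems with the following properties.*

(i) *Each $g$ is nondecreasing, is 2-Lipschitz, and has a unique zero, which is interior to $D$. Its simulation satisfies (1) with $\beta=\gamma$ and $r(m)=C_\gamma m^{-\gamma}$.*

(ii) *For every algorithm that uses at most $W$ calls to return $X_W$, and for almost every problem, $W_i^\gamma|g(X_{W_i})|\xrightarrow{p}\infty$.*

*For $\gamma=1/2$, the runs can be taken to be averages of unbiased i.i.d. Gaussian replications, which the algorithm may evaluate individually and reuse freely.*

**Proof.** See the appendix. □

For $\beta>\gamma$, then, the search is asymptotically free. At $\beta=\gamma$, it can cost an unbounded multiple of an evaluation.

## 7. An Example

Let $g(x)=(x_2,-x_1,x_3^3)$ on a ball around the origin. This function is monotone, and its Jacobian at the root has eigenvalues $0$ and $\pm\sqrt{-1}$. The classical limit theorems for RA and for averaged stochastic approximation do not apply.

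Let $Y(x,U)=g(x)+\phi(x,U)$, where $U$ is uniform on $[0,1]$ and $\phi$ is smooth with mean zero. Corollary 1 gives

$$
\big(W^\gamma\hat X_{W,1},\;W^\gamma\hat X_{W,2},\;W^{\gamma/3}\hat X_{W,3}\big)\xrightarrow{d}\big(Z_2,\,-Z_1,\,-Z_3^{1/3}\big),
$$

where $Z$ is centered normal with the parameters below.

| Sampling | $\gamma$ | Covariance of $Z$ |
|---|---|---|
| i.i.d. | $1/2$ | $\int_0^1\phi(0,u)\phi(0,u)^T\,du$ |
| One uniform point in each of $m$ equal strata | $3/2$ | $\frac1{12}\int_0^1\partial_u\phi(0,u)\,\partial_u\phi(0,u)^T\,du$ |

The algorithm is the same in both rows. It is told neither the sampling rate nor that the third coordinate is degenerate.

## 8. Summary and Concluding Remarks

For a continuous monotone problem with a unique solution, and under Assumption 2, finding the solution takes asymptotically no more simulation than checking it. One schedule achieves this for all such problems and sampling schemes: a small pilot, one large evaluation, and corrections of decreasing size on shrinking regions.

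Three limitations suggest further work.

(i) SOLVE computes centroids and largest inscribed simplices. A version with inexpensive arithmetic is desirable.

(ii) The budget must be known in advance, and the convergence in Theorem 2 can be very slow. Theorem 1 is the statement that holds uniformly at finite budgets.

(iii) For non-i.i.d. schemes, we match the given estimator. We do not claim that this estimator is itself the best use of the simulation.

## Appendix

### Proof of Lemma 2

We use three classical facts about a body $P$ with centroid $z$.

- (G1) A closed half-space containing $z$ contains at least $1/e$ of the volume of $P$ (Grünbaum 1960).
- (G2) An affine function that is nonnegative on $P$ is bounded on $P$ by $q+1$ times its value at $z$. This is the Minkowski–Radon inequality.
- (G3) A largest simplex in $P$ has at least $q^{-q}$ of the volume of $P$. Indeed, by maximality, $P$ lies in a translate of $-q$ times that simplex.

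For a request at $x$ with answer $\hat f$, define

$$
\ell_x(y)=\langle f(x),x-y\rangle,\qquad \hat\ell_x(y)=\langle\hat f,x-y\rangle .
$$

For a finite set $S\subset K$, put $\Delta(S)=\max_{y\in K}\min_{x\in S}\ell_x(y)$, and define $\hat\Delta(S)$ likewise from the answers. Set

$$
\Gamma=22q^2,\qquad \eta=\frac1{4q},\qquad T=1+\lceil6q\ln(176q^4)\rceil .
$$

**Step 1: a routine with a given tolerance.** Given $\tau>0$, start with $P=K$ and pass through the levels $j=N,N-1,\dots,0$, with $\tau_j=2^j\tau$. A *step* at level $j$ proceeds as follows.

Let $z$ be the centroid of $P$, and let $p_0,\dots,p_q$ be the vertices of a largest simplex in $P$. Request values at the points $x_a=(1-\eta)z+\eta p_a$.

- If $\min_P\hat\ell_{x_a}<-8q\tau_j$ for some $a$, make a *cut*: replace $P$ by $P\cap\{\hat\ell_{x_a}\ge-2\tau_j\}$, and stay at level $j$.
- Otherwise, level $j$ ends.

The new $P$ is a body, because $\hat\ell_{x_a}(x_a)=0$. The routine aborts if a level has not ended after $T$ steps.

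Each cut removes more than one sixth of the volume. To see this, let $p$ minimize $\hat\ell_{x_a}$ on $P$, and put $x'=(1-\eta)x_a+\eta p$. Then $\hat\ell_{x_a}(x')<-2\tau_j$. Moreover, $x'$ is the centroid of

$$
(1-\eta)^2P+(1-\eta)\eta p_a+\eta p\subset P .
$$

This set has relative volume $(1-\eta)^{2q}\ge1/2$. By (G1), the cut removes at least $1/(2e)$ of $P$.

When level $j$ ends, each function $\hat\ell_{x_a}+8q\tau_j$ is nonnegative on $P$ and equals $8q\tau_j$ at $x_a$. Its value at $z$ is therefore at most $8q\tau_j/(1-\eta)$. By (G2),

$$
\hat\ell_{x_a}+2\tau_j\le\Gamma\tau_j\quad\text{on }P,\text{ for every }a. \tag{6}
$$

Suppose that the routine completes level 0. Consider the requests that produced cuts, together with one request from the last step. To each, at its level $j$, associate the convex set

$$
\{y\in K:\hat\ell_x(y)+2\tau_j>\Gamma\tau\}.
$$

These sets have no common point, since each $y\in K$ either was cut or satisfies (6) at level 0. By Helly's theorem, some $q+1$ or fewer of them have no common point. The routine returns the set $S'$ of the corresponding request points.

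*Claim. If $\tau_N\ge Md$ and $|\hat\ell_x-\ell_x|\le\tau_j$ on $K$ for every request at level $j$, then the routine does not abort, and $\Delta(S')\le\Gamma\tau$.*

The bound on $\Delta(S')$ follows from $\ell_x\le\hat\ell_x+2\tau_j$. To exclude an abort, let $P_j$ be the body at the start of level $j$. There is a set $G\subset P_j$, of relative volume at least $(4q^2)^{-q}$, such that

$$
\ell_y(x)\ge-2\Gamma\tau_j\qquad\text{for all }x\in G,\ y\in P_j. \tag{7}
$$

For $j=N$, take $G=K$. For $j<N$, take the convex hull of the last points $x_a$ of level $j+1$. Its volume is bounded below by (G3). Monotonicity and (6) give $-\ell_y(x_a)\le\ell_{x_a}(y)\le\Gamma\tau_{j+1}$, which implies (7).

Let $w$ solve $\mathrm{VI}(f,K)$. Then $\ell_y(w)\ge0$ for all $y\in K$, so $w$ is never cut. On the set $w+(G-w)/(2\Gamma)\subset P_j$, we have $\ell_y\ge-\tau_j$ for all $y\in P_j$. This set therefore survives level $j$. Its relative volume is at least $(176q^4)^{-q}$, so the level has at most $6q\ln(176q^4)$ cuts. The claim follows.

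**Step 2: choosing the tolerance.** Start with any singleton $S\subset K$. For rounds $n=N,N-1,\dots,1$, do the following.

1. Compute $\hat\Delta(S)$ from class-$n$ requests.
2. Run the routine with $\tau=\hat\Delta(S)/(4\Gamma)$, giving class $n+j$ to its requests at level $j$. If $\tau\le0$ or the routine aborts, put $S'=S$.
3. Compute $\hat\Delta(S')$ from class-$n$ requests. Keep as $S$ the set with the smaller estimate, together with its answers.

After the last round, the minimax theorem provides convex weights $\xi_x$ with

$$
\max_{y\in K}\sum_{x\in S}\xi_x\hat\ell_x(y)=\hat\Delta(S).
$$

SOLVE returns $\bar x=\sum_x\xi_xx$. Part (i) holds with $c_q=(q+1)(T+2)$.

For part (ii), put $t_n=2^nd(\delta+2^{-N}M)$, which we may assume is positive. A class-$n$ answer determines $\ell_x$ on $K$ to within $t_n$. We show by induction that $\Delta(S)\le(4\Gamma+3)t_n$ after round $n$.

Before that round, $\Delta(S)\le(8\Gamma+6)t_n$. For $n=N$, this holds because $\Delta(S)\le Md\le t_N$. There are two cases.

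- If $\hat\Delta(S)<4\Gamma t_n$, then $\Delta(S)\le(4\Gamma+1)t_n$.
- Otherwise $\tau\ge t_n$, so the claim applies. It gives $\Delta(S')\le\hat\Delta(S)/4\le(8\Gamma+7)t_n/4\le(4\Gamma+1)t_n$.

Choosing between $S$ and $S'$ by their estimates loses at most $2t_n$, which completes the induction.

Finally, for all $y\in K$, monotonicity gives

$$
\langle f(y),\bar x-y\rangle\le\sum_x\xi_x\ell_x(y)\le\Delta(S)+2t_1\le(4\Gamma+5)t_1 .
$$

The right side is at most $186q^2d(\delta+2^{-N}M)$. □

### Proof of Theorem 4

**The functions.** Let $D=[0,1/2]$ be the cell of level 0, and put $n_k=2^{2^k}$. Split each cell of level $k-1$ into $2n_k-1$ equal closed intervals. Keep the first, third, and so on as the cells of level $k$. Their length $\delta_k$ satisfies $\log(4/\delta_k)\le4\cdot2^k$.

Let $\mathcal C$ be the resulting Cantor set. If $x,y\in\mathcal C$ first lie in different cells at level $k$, then

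$$
|x-y|\ge\delta_k,\qquad 2^{-k}\le\frac4{\log(4/|x-y|)}. \tag{8}
$$

Choose $\theta\in\mathcal C$ by selecting successive subcells uniformly at random, and call the cells that contain $\theta$ *true*. Almost surely, $\theta$ is interior to $D$. For $x\in\mathcal C$, let $s_k(x)=\mathrm{sign}(x-\theta)$ if $x$ is in the true cell of level $k-1$ but not in that of level $k$. Otherwise let $s_k(x)=0$. Each $s_k$ is constant on cells of level $k$, and at most one $s_k(x)$ is nonzero.

Put $K_i=i^2+i$ and $J_i=\{K_{i-1}+1,\dots,K_i\}$. Thus $|J_i|=2i$, and $2^{K_i}\le4^i2^k$ for $k\in J_i$. Define

$$
a_k=\big(i/(8W_i)\big)^\gamma\quad\text{for }k\in J_i .
$$

Let the integers $W_i\ge i4^i$ increase so fast that $a_k$ is nonincreasing, $a_k\le\delta_k$, and

$$
a_l\le(2^lW_i)^{-\gamma}\quad\text{for all }l>K_i. \tag{9}
$$

Set $g=\sum_ka_ks_k$ on $\mathcal C$. Extend $g$, and the simulations below, linearly across the gaps of $\mathcal C$. Then $g$ is nondecreasing and 2-Lipschitz, and its only zero is $\theta$. The extension preserves (1) up to a constant, because $t(1+\log(1/t))^\gamma$ is bounded on $(0,1]$.

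Fix the budget $W_i$. An evaluation in a gap can be recovered from evaluations at its two ends. We may therefore assume that all evaluations are in $\mathcal C$ and have total cost at most $2W_i$.

Call the one or two points of $\mathcal C$ that equal or adjoin $X_{W_i}$ the *final points*. If $W_i^\gamma|g(X_{W_i})|<(i/8)^\gamma$, then a final point lies in the true cell of level $K_i$. Call the latter event *success*. By Fubini's theorem, it suffices to show that the success probabilities, averaged over $\theta$, are summable in $i$.

**A simulation for general $\gamma$.** On $\mathcal C$, let

$$
\bar Y_m(x)=\sum_ka_ks_k(x)\,\mathbf 1\{a_k>(2^km)^{-\gamma}\}.
$$

Its error is at most $m^{-\gamma}$. At points that first separate at level $k$, the errors differ by at most $2(2^km)^{-\gamma}$. By (8), condition (1) holds with $\beta=\gamma$.

For $k\in J_i$, call an evaluation *$k$-sharp* if $m>2^{3-k}W_i/i$. This is exactly the condition for the $k$th term to appear. By (9), an evaluation that is not $K_i$-sharp shows no term of level greater than $K_{i-1}$. At most $i2^{K_i}$ evaluations are $K_i$-sharp.

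Let $Q_k$ count the $k$-sharp evaluations with $s_k(x)\ne0$. No evaluation is counted twice, so the budget gives $\sum_{k\in J_i}2^{-k}Q_k\le i/4$. Hence $Q_k\le2^k/8$ for some $k\in J_i$.

Fix $k\in J_i$, the algorithm's internal randomness, and the true cell of level $k-1$. Until a $K_i$-sharp evaluation or a final point falls in the true cell of level $k$, all answers are determined by the signs returned to the evaluations counted in $Q_k$. Each string of $\lfloor2^k/8\rfloor$ signs yields at most $i2^{K_i}+2$ candidates for that cell. The cell is uniform among $n_k$ possibilities, so

$$
P(\text{success},\ Q_k\le2^k/8)\le2^{2^k/8}\,(i2^{K_i}+2)/n_k .
$$

These bounds are summable over $k\in J_i$ and $i\ge1$.

**An i.i.d. simulation for $\gamma=1/2$.** In each replication, attach independent standard normal variables to all cells. Let $\zeta_k(x)$ be the variable of the level-$k$ cell containing $x$. On $\mathcal C$, put

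$$
Y(x)=\sum_k\big(a_ks_k(x)+2^{-k/2}\zeta_k(x)\big),
$$

with value zero where the series diverges. This has mean $g(x)$ and variance one. For points that first separate at level $k$, the increment has variance $4\cdot2^{-k}$. By (8), averages satisfy (1) with $\beta=\gamma=1/2$.

We strengthen the algorithm by revealing all summands at each call. We also append $W_i$ calls at each final point, making at most $4W_i$ calls in all. Let $Q_k$ now count the calls with $s_k(x)\ne0$. Then $Q_k\le2W_i/i$ for some $k\in J_i$.

Fix $k\in J_i$, and put $L=\lceil W_i/(i4^i)\rceil$. Let $\sigma$ be the time of the $L$th call in the true cell of level $k$. Let $F_k$ be the event that $\sigma\le4W_i$ and that at most $2W_i/i$ calls up to time $\sigma$ have $s_k(x)\ne0$. Success implies $F_k$ for some $k\in J_i$.

Let $P_0$ be the law obtained by deleting the terms $a_ls_l$ for all $l\ge k$. Under $P_0$, given the true cell of level $k-1$, the calls are independent of the true cell of level $k$. At most $4W_i/L$ cells of level $k$ receive $L$ calls. Therefore

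$$
P_0(F_k)\le4i4^i/n_k .
$$

Given $\theta$, each call reveals at most one new normal variable whose mean differs between $P$ and $P_0$. If it has level $l$, its squared standardized shift is $a_l^22^l$. Let $\mathcal L_t$ be the likelihood ratio after $t$ calls, and let $\mathcal V_t$ be the sum of these squared shifts. Then $\mathcal L_t^2e^{-\mathcal V_t}$ is a $P_0$-martingale with mean one.

Shifts at levels above $k$ arise only from calls in the true cell of level $k$. By (9), each such squared shift is at most $i4^i2^k/(8W_i)$. Hence, on $F_k$,

$$
\mathcal V_\sigma\le\frac{2W_i}{i}\cdot\frac{i2^k}{8W_i}+L\cdot\frac{i4^i2^k}{8W_i}\le2^{k-1}.
$$

The Cauchy–Schwarz inequality and optional stopping now give

$$
P(F_k)^2\le P_0(F_k)\,E_0[\mathcal L_\sigma^2\mathbf 1_{F_k}]\le4i4^i\,(\sqrt e/2)^{2^k}.
$$

Since $\sqrt e<2$, the probabilities $P(F_k)$ are summable over $k\in J_i$ and $i\ge1$. □
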